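\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\mathrm{st}}

\begin{document}
\title{On the majorization of stacked noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated observations of a matrix in Gaussian noise can be stacked into compound
matrices of many shapes. Ryan showed that the squarest shape minimizes the variance
of certain moment estimators. We ask whether the random spectra themselves are
ordered, and show that they are: for every signal and every finite size, two
stackings can be coupled so that the eigenvalues of the squarer one are almost
surely majorized by those of the other. More generally, we determine all pairs of
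shapes whose Gaussian spectra are comparable in each of three majorization orders.
For instance, the norm of an $a\times b$ Gaussian matrix is stochastically smaller
than that of an $a'\times b'$ one if and only if $ab\le a'b'$ and $a+b\le a'+b'$.
We also find the exact order between stackings when the signal is random. Finally,
we show that, apart from trivial cases, the spectrum of one complex stacking cannot
be turned into that of another without knowledge of the signal.
\end{abstract}

\section{Introduction}
The eigenvalues of Wishart matrices describe the capacity of multi-antenna
channels~\cite{telatar}, passage times in random growth models~\cite{johansson},
and the entanglement of random quantum states. In these applications the shape of
the matrix is given. In the problem studied by Ryan~\cite{ryan} it is chosen:
$L=L_1L_2$ noisy observations of an $n\times N$ matrix ${\bf D}$ are arranged in an
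$L_1\times L_2$ block matrix, whose spectrum is used for inference on ${\bf D}$.
Ryan considers an unbiased estimator for each moment of ${\bf D}{\bf D}^H$, and
proves that its variance is least when the block matrix is as square as possible.

All the stackings have the same number of entries, and their signal parts have the
same nonzero singular values. They therefore divide the same total energy among
their eigenvalues, and differ only in how they divide it. This suggests the
following questions:

{\em Given two stackings of $L$ observations:\\
1) Can they be coupled so that one spectrum always majorizes the other?\\
2) Can one spectrum be produced from the other without knowing ${\bf D}$?}

For Ryan's additive model we show that the answer to 1) is always yes, and that the
squarer stacking has the flatter spectrum. This orders the distributions of the
largest eigenvalue, the entropy, the log-determinant, and all other Schur-convex or
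Schur-concave statistics at once. The answer to 2) is no, except in trivial cases.

The closest earlier results compare spectra eigenvalue by eigenvalue. Interlacing
does this when one matrix is a submatrix of the other. Basu and
Ganguly~\cite[Theorem 1.5]{basu}, with an argument they credit to Krishnapur,
compare centered complex Gaussian matrices of the same {\em perimeter}, using
determinantal processes; see also~\cite{tripathi}. For a fixed shape, monotonicity
in the singular values of the signal was obtained by coupling diffusions in work of
\'Sniady~\cite{sniady} and, in a strict form, of Matsuda~\cite{matsuda}. No
comparison of this kind can hold between matrices of the same {\em area} and
signal energy, since an eigenvalue-wise inequality between spectra with equally
distributed traces is an equality. As for majorization, Eaton and
Perlman~\cite{eaton} proved that invariant tests with convex acceptance regions
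have Schur-convex power, again for a fixed shape, and Bufetov and
Gorin~\cite{bufetov} proved that removing a random box from a Young diagram
preserves stochastic majorization. The choice of shape for tensor unfoldings has
been studied asymptotically, for instance in~\cite{szwagier}. We know of no earlier
result which orders the spectra at a fixed area, or which gives necessary and
sufficient conditions on the shapes.

Section~\ref{sec:background} introduces the orders and the two models
of~\cite{ryan}. Section~\ref{sec:results} contains the theorems. These can be stated
without the coupling behind them, which is described in Section~\ref{sec:coupling}.
Section~\ref{sec:examples} gives applications and examples. The proofs of the
lemmas and theorems are in the appendices.

\section{Random matrix background} \label{sec:background}
Matrices are written in boldface, and $(\cdot)^H$ is the conjugate transpose. They
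are either all real ($\beta=1$) or all complex ($\beta=2$). A standard Gaussian
matrix has independent centered Gaussian entries with $\E|x_{ij}|^2=1$, circularly
symmetric when $\beta=2$. The spectrum $\lambda({\bf Z})$ is the list of eigenvalues
of ${\bf Z}{\bf Z}^H$ in decreasing order, padded with zeros as needed. It does not
change when ${\bf Z}$ is transposed. For such a list $x$ and $k\ge0$ we put
\[
  S_k(x)=\sum_{i\le k}x_i,\qquad T_k(x)=\sum_{i>k}x_i .
\]
Thus $T_0$ is the trace. The normalized spectrum is
$\bar\lambda=\lambda/T_0(\lambda)$.

\begin{definition}
We write
\begin{itemize}
\item $x\prec_S y$ if $S_k(x)\le S_k(y)$ for all $k$,
\item $x\prec_T y$ if $T_k(x)\le T_k(y)$ for all $k$,
\item $x\prec y$ if $x\prec_S y$ and $T_0(x)=T_0(y)$.
\end{itemize}
For random $x$ and $y$, a superscript $\st$ means that the relation holds almost
surely under some coupling of their laws.
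\end{definition}

The relation $x\prec y$ is majorization~\cite{marshall}, and says that $x$ is
flatter than $y$. Functions which increase with it are called Schur-convex. For a
closed partial order, the stochastic relation is equivalent to $\E F(x)\le\E F(y)$
for all bounded, measurable, increasing $F$, and it is preserved under weak
limits~\cite{kamae}.

\subsection{The additive model}
The first model of~\cite{ryan} is
\begin{equation} \label{additive}
  {\bf Y}={\bf D}+{\bf X},
\end{equation}
with ${\bf D}$ a fixed and ${\bf X}$ a standard Gaussian $n\times N$ matrix. An
$L_1\times L_2$ array of $L=L_1L_2$ independent observations is denoted
${\bf Y}_{L_1,L_2}$. It is the sum of a standard Gaussian $(nL_1)\times(NL_2)$ matrix
and the Kronecker product ${\bf D}_{L_1,L_2}$ of an all-ones matrix with ${\bf D}$.
For every stacking,
\begin{equation} \label{signal}
  \lambda({\bf D}_{L_1,L_2})=L\,\lambda({\bf D}).
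\end{equation}
We call $(L_1,L_2)$ {\em at least as square as} $(L_1',L_2')$ if
$nL_1+NL_2\le nL_1'+NL_2'$. Since the area $nNL$ is fixed, this is equivalent to
$\min(nL_1,NL_2)\ge\min(nL_1',NL_2')$.

\subsection{The model with a random signal}
The second model of~\cite{ryan} is
\begin{equation} \label{second}
  {\bf Y}={\bf D}{\bf X}_1+{\bf X}_2,
\end{equation}
with ${\bf X}_1,{\bf X}_2$ independent and standard Gaussian, and ${\bf Y}$ again
$n\times N$. The columns of ${\bf Y}$ are independent, with covariance
${\bf I}_n+{\bf D}{\bf D}^H$. Only horizontal stacking is used for this model
in~\cite{ryan}, but we will form ${\bf Y}_{L_1,L_2}$ for all $L_1,L_2$.

\section{Statement of the main results} \label{sec:results}
The first theorem answers question 1).

\begin{theorem} \label{thm:stack}
Fix any ${\bf D}$ in (\ref{additive}), and let $L_1L_2=L_1'L_2'=L$. Then
\begin{equation} \label{order}
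  \lambda({\bf Y}_{L_1,L_2})\prec^{\st}\lambda({\bf Y}_{L_1',L_2'})
\end{equation}
if and only if $(L_1,L_2)$ is at least as square as $(L_1',L_2')$. Moreover, the mean
$\bar{\bf Y}$ of the observations satisfies
$L\,\lambda(\bar{\bf Y})\prec_S^{\st}\lambda({\bf Y}_{L_1,L_2})$ for every stacking.
\end{theorem}

To see what this means for estimation, consider the energy $S_k(\lambda({\bf D}))$ in
the $k$ strongest modes of the signal, and its plug-in estimator
$S_k(\lambda({\bf Y}_{L_1,L_2}))/L$. This is biased upwards, since
$S_k(\lambda(\cdot))$ is convex. By the theorem, the squarest stacking has the
smallest bias, and the smallest probability of overshooting by any given amount,
for all $k$ and all ${\bf D}$. The sample mean, which is sufficient for ${\bf D}$,
does at least as well as any stacking.

Theorem~\ref{thm:stack} comes from the following classification, where the areas may
differ.

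\begin{theorem} \label{thm:shape}
Let ${\bf X},{\bf X}'$ be standard Gaussian of sizes $a\times b$ and $a'\times b'$,
where $a\le b$ and $a'\le b'$.
\begin{enumerate}
\item $\lambda({\bf X})\prec_S^{\st}\lambda({\bf X}')$ if and only if
      $ab\le a'b'$ and $a+b\le a'+b'$.
\item $\lambda({\bf X})\prec_T^{\st}\lambda({\bf X}')$ if and only if
      $ab\le a'b'$ and $a\le a'$.
\item $\bar\lambda({\bf X}')\prec^{\st}\bar\lambda({\bf X})$ if and only if
      $(a-1)(b-1)\le(a'-1)(b'-1)$ and $a\le a'$.
\end{enumerate}
Moreover, let ${\bf M},{\bf M}'$ be fixed matrices of the two sizes. Under the
conditions in 1),
\begin{equation} \label{withsignal}
  \lambda({\bf M})\prec_S\lambda({\bf M}')\quad\Longrightarrow\quad
  \lambda({\bf M}+{\bf X})\prec_S^{\st}\lambda({\bf M}'+{\bf X}').
\end{equation}
Under the conditions in 2), the same holds with $\prec_T$ in place of $\prec_S$.
\end{theorem}

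The conditions have a geometric meaning. The $a\times b$ matrices of rank at most
$k$ form a variety of codimension and dimension
\[
  c_k=(a-k)^+(b-k)^+,\qquad d_k=ab-c_k .
\]
The three conditions say, respectively, that $d_k\le d_k'$ for $k\ge0$, that
$c_k\le c_k'$ for $k\ge0$, and that $c_k\le c_k'$ for $k\ge1$. A dimension count thus
decides each stochastic order exactly.

For (\ref{second}) the order is only partial, and it depends on ${\bf D}$ through a
single integer.

\begin{theorem} \label{thm:second}
Fix any ${\bf D}$ in (\ref{second}), and let $q$ be the multiplicity of the largest
eigenvalue of ${\bf I}_n+{\bf D}{\bf D}^H$. Two stackings of $L$ observations satisfy
(\ref{order}) if and only if
\begin{equation} \label{twoconditions}
  jL_1+NL_2\le jL_1'+NL_2'\qquad\mbox{for } j=q \mbox{ and for } j=n .
\end{equation}
\end{theorem}

The last theorem answers question 2) in the complex setting of~\cite{ryan}.

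\begin{theorem} \label{thm:kernel}
Let $\beta=2$, and take two stackings of $L$ observations of (\ref{additive}) which
are not equally square. A Markov kernel which takes the law of
$\lambda({\bf Y}_{L_1,L_2})$ to that of $\lambda({\bf Y}_{L_1',L_2'})$ for all
${\bf D}$ exists if and only if ${\bf Y}_{L_1',L_2'}$ is a single row or column.
\end{theorem}

So, unless one compound matrix is a vector, the two spectra are incomparable as
experiments in Blackwell's sense~\cite{blackwell}. In particular, the coupling in
Theorem~\ref{thm:stack} has to depend on ${\bf D}$. Note also that Ryan's variance
inequality is not a special case of Theorem~\ref{thm:stack}, since his estimators
contain corrections which depend on the shape.

\section{Formulation of the coupling} \label{sec:coupling}
We add the noise gradually. Let ${\bf B}_t$ be an $a\times b$ matrix Brownian motion
with ${\bf B}_1$ standard Gaussian, where $a\le b$, and let
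\[
  O_a=\{x:\ x_1>\cdots>x_a\ge0,\ x_i=0\mbox{ for }i>a\}.
\]
We use the following known result; see~\cite{bru89,bru91} for $\beta=1$
and~\cite{konig,graczyk} for $\beta=2$.

\begin{proposition}
If ${\bf M}$ has $a$ distinct positive singular values, then
$x(t)=\lambda({\bf M}+{\bf B}_t)$ almost surely stays in $O_a$ for all $t$, and
\begin{equation} \label{laguerre}
  dx_i=2\sqrt{x_i/\beta}\,dw_i
       +\Big(b+\sum_{j\le a,\,j\ne i}\frac{x_i+x_j}{x_i-x_j}\Big)dt,\qquad i\le a,
\end{equation}
with independent standard Brownian motions $w_i$.
\end{proposition}

Sum (\ref{laguerre}) over $i\le k$. The interactions with $j\le k$ cancel, and each
remaining one equals $1+2x_j/(x_i-x_j)$. Hence
\begin{equation} \label{drifts}
  S_k\mbox{ has drift } d_k+\Phi^a_k(x),\qquad T_k\mbox{ has drift } c_k-\Phi^a_k(x),
  \qquad\mbox{where }\ \Phi^a_k(x)=\sum_{i\le k<j\le a}\frac{2x_j}{x_i-x_j}.
\end{equation}
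The sum is empty for $k=0$ and for $k\ge a$. The covariations are
\begin{equation} \label{brackets}
  d\langle S_k,S_l\rangle=\frac4\beta\min(S_k,S_l)\,dt,\qquad
  d\langle T_k,T_l\rangle=\frac4\beta\min(T_k,T_l)\,dt .
\end{equation}
The first lemma says that the interaction is cooperative in these coordinates, also
when the numbers of eigenvalues differ.

\begin{lemma} \label{lem:drift}
Let $x\in O_a$, $y\in O_{a'}$, $m=\max(a,a')$ and $0\le k\le m$. There are numbers
$\gamma_0,\ldots,\gamma_m$, with $\gamma_l\ge0$ for $l\ne k$, such that
\[
  \Phi^a_k(x)-\Phi^{a'}_k(y)=\sum_{l=0}^m\gamma_l\big(S_l(x)-S_l(y)\big)
                            =-\sum_{l=0}^m\gamma_l\big(T_l(x)-T_l(y)\big).
\]
They are bounded when $(x,y)$ ranges over a compact subset of $O_a\times O_{a'}$.
\end{lemma}

In~\cite{sniady,matsuda}, two solutions of (\ref{laguerre}) are driven by the same
$w_i$. This does not preserve majorization, because equal partial sums then receive
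different noise. Instead we lay the eigenvalues end to end as intervals on a
half-line, and drive each of them by the space-time white noise over its interval.
Equal partial sums then receive equal noise. This device is borrowed from flows of
branching and Fleming--Viot processes~\cite{dawson}. The next lemma makes it precise.
It is a comparison theorem of the quasi-monotone type (compare~\cite{geiss}).

\begin{lemma} \label{lem:compare}
Let $\psi$ map an interval $J$ into a separable real Hilbert space $\mathcal H$, with
$\|\psi(r)-\psi(r')\|^2\le4|r-r'|$. Let $U$ be a continuous process in a locally
compact set $O\subset J^p$, with non-random $U(0)$, such that
\[
  dU_k=d\mu_k+f_k(U)\,dt,\qquad
  d\langle\mu_k,\mu_l\rangle=\big(\psi(U_k),\psi(U_l)\big)_{\mathcal H}\,dt,
\]
where $\mu$ is a local martingale and $f$ is continuous. Let $U',O',f'$ be another
such system, with the same $\psi$. Suppose that on each compact subset of
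$O\times O'$ there is a constant $C$ with
\begin{equation} \label{quasi}
  f_k(u)-f_k'(u')\le C\sum_l(u_l-u_l')^+\qquad\mbox{whenever }u_k>u_k'.
\end{equation}
If $U(0)\le U'(0)$ coordinatewise, the processes can be coupled so that, almost
surely, $U(t)\le U'(t)$ for all $t$.
\end{lemma}

\section{Applications and examples} \label{sec:examples}
\subsection{Pure noise}
\begin{corollary} \label{cor}
In the notation of Theorem~\ref{thm:shape}:
\begin{enumerate}
\item The operator norms satisfy $\|{\bf X}\|\le^{\st}\|{\bf X}'\|$ if and only if
      $ab\le a'b'$ and $a+b\le a'+b'$.
\item $\log\det({\bf I}+\rho{\bf X}{\bf X}^H)\le^{\st}
      \log\det({\bf I}+\rho{\bf X}'{\bf X}'^H)$ for all $\rho>0$ if and only if
      $ab\le a'b'$ and $a\le a'$.
\end{enumerate}
\end{corollary}

For $\beta=2$, $\|{\bf X}\|^2$ is distributed as the last passage time across an
$a\times b$ rectangle of independent standard exponential weights~\cite{johansson}.
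Part 1) therefore determines all stochastic inequalities between these passage
times. The inequality in~\cite{basu} is the case of equal perimeters. The
comparisons of $3\times4$ with $2\times6$, and of $3\times3$ with $2\times5$, are
small cases which do not follow from it and inclusion of rectangles.

Part 2) compares the outage probabilities of two Rayleigh channels with the same
signal-to-noise ratio $\rho$ per link. The diversity-multiplexing curve of Zheng and
Tse~\cite{zheng} joins the points $(k,c_k)$. Ordering of these asymptotic curves is
thus equivalent to ordering of the outage probabilities at every rate and every
finite $\rho$.

For $\beta=2$, $\bar\lambda({\bf X})$ is the Schmidt spectrum of a uniformly random
pure state in $\mathbb C^a\otimes\mathbb C^b$. By Nielsen's theorem~\cite{nielsen},
one pure state can be converted to another by local operations and classical
communication exactly when its Schmidt spectrum is majorized by that of the other.
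Part 3) of Theorem~\ref{thm:shape} lists all pairs of dimensions for which two random
states can be coupled so that this conversion is almost surely possible.

\subsection{The two models}
Take the example of~\cite{ryan}, where $n=N=4$ and
${\bf D}=\mathrm{diag}(2,1,1,0.5)$, and let $L=16$. Then $q=1$, and we have
\[
\begin{array}{c|ccccc}
 (L_1,L_2) & (1,16)&(2,8)&(4,4)&(8,2)&(16,1)\\ \hline
 nL_1+NL_2 & 68&40&32&40&68\\
 qL_1+NL_2 & 65&34&20&16&20
\end{array}
\]
For (\ref{additive}) only $nL_1+NL_2$ matters, and $(4,4)$ is the flattest stacking.
For (\ref{second}) both rows matter. The stackings $(4,4)$ and $(8,2)$ are then
incomparable, and there is no flattest one.

\subsection{Non-Gaussian noise}
Theorem~\ref{thm:stack} can fail for other noise. Let $n=N=1$, ${\bf D}=0$, $L=12$,
and let the noise consist of independent uniform signs. The $2\times6$ stacking has
$\lambda_1\le6$ exactly when its rows are orthogonal, which has probability $10/32$.
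In the $3\times4$ stacking, the three inner products of rows lie in
$\{0,\pm2,\pm4\}$, and an even number of them equal $\pm2$. Unless all three vanish,
it follows that $\lambda_1\ge4+2\sqrt2>6$. Hence $\lambda_1\le6$ has probability
only $\frac6{16}\cdot\frac4{16}=3/32$ for the squarer stacking.

\section{Conclusion and further work}
Under additive Gaussian noise, the spectra of all stackings form a chain in the
stochastic majorization order, with the squarest stacking at the flat end. For
general shapes, the three orders considered here are decided by the dimensions of
the varieties of low rank matrices. It remains open which other noise distributions
admit such a chain, and what happens when the noise is correlated along both rows
and columns. One may also ask how well the kernel excluded by
Theorem~\ref{thm:kernel} can be approximated when $L$ is large.

\appendices

\section{The proofs of Lemma~\ref{lem:drift} and Lemma~\ref{lem:compare}}
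\begin{IEEEproof}[Proof of Lemma~\ref{lem:drift}]
We first find $g_1,\ldots,g_m$ such that
\begin{equation} \label{gs}
  \Phi^a_k(x)-\Phi^{a'}_k(y)=\sum_{l=1}^m g_l(x_l-y_l),\qquad
  0\ge g_1\ge\cdots\ge g_k,\qquad g_{k+1}\ge\cdots\ge g_m\ge0 .
\end{equation}
If $k=0$ or $k=m$, take $g=0$. Otherwise, let $i$ range over $1,\ldots,k$ and $j$ over
$k+1,\ldots,m$. There are three cases.
\begin{itemize}
\item If $k<\min(a,a')$, both sums $\Phi_k$ may be extended to all $j\le m$, since the
added terms vanish. By the identity
\[
  \frac{x_j}{x_i-x_j}-\frac{y_j}{y_i-y_j}
  =\frac{y_i(x_j-y_j)-y_j(x_i-y_i)}{(x_i-x_j)(y_i-y_j)},
\]
we can take
\[
  g_i=-\sum_j\frac{2y_j}{(x_i-x_j)(y_i-y_j)},\qquad
  g_j=\sum_i\frac{2y_i}{(x_i-x_j)(y_i-y_j)} .
\]
\item If $a'\le k<a$, all $y_j$ vanish. Take $g_i=0$ and $g_j=\sum_i2/(x_i-x_j)$.
\item If $a\le k<a'$, all $x_j$ vanish. Take $g_i=0$ and $g_j=\sum_i2/(y_i-y_j)$.
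\end{itemize}
In each case the denominators are positive, nonincreasing in $i$ and nondecreasing in
$j$, which gives the inequalities in (\ref{gs}). They are bounded away from zero on
compact sets.

Put $g_0=g_{m+1}=0$ and $\gamma_l=g_l-g_{l+1}$, so that $\gamma_l\ge0$ for $l\ne k$.
Summation by parts in (\ref{gs}) gives the first identity of the lemma. The second
follows from $S_l+T_l=T_0$ and $\sum_{l=0}^m\gamma_l=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:compare}]
Define ${\bf A}_t:\mathcal H\to\mathbb R^p$ by
$({\bf A}_th)_k=(\psi(U_k(t)),h)_{\mathcal H}$, so that
$d\langle\mu\rangle={\bf A}{\bf A}^*dt$, and let ${\bf A}^\dagger$ be its
pseudoinverse. Take an independent cylindrical Brownian motion $\widetilde W$ on
$\mathcal H$, that is, a sequence of independent Brownian motions indexed by an
orthonormal basis. Put
\[
  dW={\bf A}^\dagger d\mu+({\bf I}-{\bf A}^\dagger{\bf A})\,d\widetilde W .
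\]
The covariation rates of the two terms are the complementary projections
${\bf A}^\dagger{\bf A}$ and ${\bf I}-{\bf A}^\dagger{\bf A}$. By L\'evy's theorem,
$W$ is a cylindrical Brownian motion in a filtration to which $U$ is adapted. Since
$({\bf I}-{\bf A}{\bf A}^\dagger)d\mu$ has zero quadratic variation, we have
${\bf A}\,dW=d\mu$, so that
\begin{equation} \label{driven}
  dU_k=\big(\psi(U_k),dW\big)_{\mathcal H}+f_k(U)\,dt .
\end{equation}
Construct $W'$ from $U'$ in the same way.

We now glue the two systems as Yamada and Watanabe do~\cite{yamada}: set $W'=W$, and
draw $U$ and $U'$ independently from their conditional laws given the driving path.
The increments of $W$ after time $t$ are independent of $(U,W)|_{[0,t]}$, so the
conditional law of $U|_{[0,t]}$ given $W$ depends only on $W|_{[0,t]}$. The same is
true for $U'$, and by conditional independence for the pair. Hence $W$ is a
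cylindrical Brownian motion in the filtration of $(U,U',W)$. Equation (\ref{driven})
and its primed version still hold, because their stochastic integrals are limits in
probability of Riemann sums.

Let $\Delta_k=U_k-U_k'$. Then $d\langle\Delta_k\rangle\le4|\Delta_k|\,dt$, so
$\int_0^t1_{\{\Delta_k>0\}}\Delta_k^{-1}d\langle\Delta_k\rangle$ is finite. This
implies that the local time of $\Delta_k$ at zero
vanishes~\cite[Lemma IX.3.3]{revuz}, and Tanaka's formula gives
$\Delta_k^+(t)=\int_0^t1_{\{\Delta_k>0\}}d\Delta_k$. Let $\tau$ be the exit time of
$(U,U')$ from a relatively compact open subset of $O\times O'$. The stopped
martingale parts have mean zero. By (\ref{quasi}), the bounded function
$v(t)=\E\sum_k\Delta_k^+(t\wedge\tau)$ satisfies $v(t)\le pC\int_0^tv(s)\,ds$, so
$v=0$ by Gronwall's inequality. Finally, let the subsets exhaust $O\times O'$. Then
$\tau\to\infty$, since the paths are continuous and stay in $O\times O'$.
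\end{IEEEproof}

\section{The proofs of Theorem~\ref{thm:shape} and Corollary~\ref{cor}}
\subsection{The dimension counts}
Assume the conditions in 1). If $k\ge a'$, then $d_k\le ab\le a'b'=d_k'$. If $k<a'$
and $j=\min(k,a)$, then
\[
  d_k=j(a+b-j)\le j(a'+b'-j)=d_j'\le d_k'.
\]
Assume next that $a\le a'$. Then $c_k'-c_k$ is affine in $k$ on $[0,a]$, and
nonnegative for $k\ge a$. The conditions in 2) make it nonnegative at $k=0$, hence for
all $k\ge0$. Those in 3) make it nonnegative at $k=1$, hence for all $k\ge1$.

\subsection{Sufficiency in 1) and 2)}
It is enough to prove (\ref{withsignal}) and its version for $\prec_T$. We may assume
that ${\bf M}$ and ${\bf M}'$ have distinct positive singular values. Indeed, add
$\epsilon2^{-i}$ to $\lambda_i({\bf M})$ for $i\le a$, and $\epsilon(1+2^{-i})$ to
$\lambda_i({\bf M}')$ for $i\le a'$. This preserves $\prec_S$, and it preserves
$\prec_T$ when $a\le a'$. The conclusion passes to the limit $\epsilon\to0$.

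Let $x(t)=\lambda({\bf M}+{\bf B}_t)$, $y(t)=\lambda({\bf M}'+{\bf B}_t')$, and
$\psi(r)=2\beta^{-1/2}1_{[0,r]}\in L^2(0,\infty)$. For 1), take $U_k=S_k(x)$ and
$U_k'=S_k(y)$ for $0\le k\le m$. By (\ref{brackets}), the covariations are those
required in Lemma~\ref{lem:compare}. By (\ref{drifts}) and Lemma~\ref{lem:drift},
\[
  f_k(u)-f_k'(u')=d_k-d_k'+\sum_l\gamma_l(u_l-u_l').
\]
Here $d_k\le d_k'$ and $\gamma_l\ge0$ for $l\ne k$. When $u_k>u_k'$, the term with
$l=k$ is at most $|\gamma_k|(u_k-u_k')^+$. Thus (\ref{quasi}) holds, and
Lemma~\ref{lem:compare} at $t=1$ gives (\ref{withsignal}).

For 2), take $U_k=T_k(x)$ and $U_k'=T_k(y)$. The difference of the drifts is now
$c_k-c_k'+\sum_l\gamma_l(u_l-u_l')$, and the same argument applies.

\subsection{Sufficiency in 3)}
If $a=1$, then $\bar\lambda({\bf X})=(1,0,\ldots)$ majorizes every normalized
spectrum. Let $2\le a\le a'$, and put $U_k=T_k(x)/T_0(x)$. In It\^o's formula for
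this quotient, the terms
$-T_0^{-2}d\langle T_k,T_0\rangle+T_kT_0^{-3}d\langle T_0\rangle$ cancel by
(\ref{brackets}). On the clock $\int dt/T_0$, the process $U$ therefore has drift and
covariation rates
\[
  f_k=c_k-ab\,U_k-\Phi_k^a(x/T_0),\qquad \frac4\beta\big(\min(U_k,U_l)-U_kU_l\big),
\]
where we used that $\Phi_k^a$ is scale invariant. Define $U'$ from $y$ in the same
way, on its own clock. The covariations have the form required in
Lemma~\ref{lem:compare}, with $\psi(r)=2\beta^{-1/2}(1_{[0,r]}-r1_{[0,1]})$.

We check (\ref{quasi}). The inequality $u_k>u_k'$ is possible only for $1\le k<a$.
For such $k$, put $h(r)=(c_k-abr)-(c_k'-a'b'r)$. Lemma~\ref{lem:drift} gives
\[
  f_k(u)-f_k'(u')=h(u_k)-a'b'(u_k-u_k')+\sum_l\gamma_l(u_l-u_l').
\]
Since the eigenvalues are decreasing, $0\le u_k\le1-k/a$. The function $h$ is affine,
with
\[
  h(0)=c_k-c_k'\le0,\qquad h(1-k/a)=-\frac ka(a'-a)(b'-a)\le0 .
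\]
So $h(u_k)\le0$, and (\ref{quasi}) follows.

Choose $x(0)$ and $y(0)$ with $a$ and $a'$ distinct positive entries, and with $x(0)$
so close to $(1,0,\ldots)$ that $U(0)\le U'(0)$. This is possible since $a\le a'$.
Lemma~\ref{lem:compare} gives $U\le U'$ at all times. By the skew-product
decomposition of Euclidean Brownian motion, the clock tends to infinity, and on this
clock $({\bf M}+{\bf B})/\sqrt{T_0}$ is a Brownian motion on the unit sphere. Its law
converges to the uniform one, which is the law of ${\bf X}/\|{\bf X}\|_F$. The same
holds for the primed process. In the limit,
$\bar\lambda({\bf X})\prec_T^{\st}\bar\lambda({\bf X}')$. Since both traces are $1$,
this is the claim.

\subsection{Necessity, and the corollary}
The density of $\lambda({\bf X})$ on $O_a$ is proportional to~\cite{james}
\[
  \prod_{i\le a}x_i^{\beta(b-a+1)/2-1}e^{-\beta x_i/2}\prod_{i<j\le a}(x_i-x_j)^\beta .
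\]
Write $\asymp$ for equality up to factors bounded away from $0$ and $\infty$. As
$\epsilon\to0$ and $s\to\infty$,
\begin{align}
  P(\lambda_1\le\epsilon)&\asymp\epsilon^{\beta ab/2}, \label{small}\\
  P(\lambda_1>s)&\asymp s^{\beta(a+b-1)/2-1}e^{-\beta s/2}, \label{large}\\
  P(T_1(\bar\lambda)\le\epsilon)&\asymp\epsilon^{\beta(a-1)(b-1)/2}. \label{rankone}
\end{align}
Indeed, (\ref{small}) is the Gaussian measure of a norm ball of radius
$\sqrt\epsilon$ in dimension $\beta ab$. For (\ref{large}), take the factor
$x_1^{\beta(a-1)}$ out of the last product and use dominated convergence in
$x_2,\ldots,x_a$. For (\ref{rankone}), note that $\bar\lambda$ has the same density on
the simplex, without the exponentials. The factors containing $x_1$ tend to $1$. The
rest, including $dx_2\cdots dx_a$, is homogeneous of degree $\beta(a-1)(b-1)/2$.

If $\lambda_1({\bf X})\le^{\st}\lambda_1({\bf X}')$, then (\ref{small}) forces
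$ab\le a'b'$, and (\ref{large}) forces $a+b\le a'+b'$. This completes part 1) of both
the theorem and the corollary. In parts 2) and 3) of the theorem, comparing
$T_{a'}$ forces $a\le a'$. The other condition follows from $\E T_0=ab$ in part 2),
and from (\ref{rankone}) in part 3).

For part 2) of the corollary, the identities
\[
  \sum_i\min(x_i,s)=\min_{k\ge0}\big(ks+T_k(x)\big),\qquad
  \log(1+\rho r)=\int_0^\infty\frac{\rho^2\min(r,s)}{(1+\rho s)^2}\,ds
\]
show that the log-determinant increases with $\prec_T$, which gives sufficiency.
Divided by $\rho$, it tends to $T_0$ as $\rho\to0$. Divided by $\log\rho$, it tends to
the rank as $\rho\to\infty$. This gives necessity.

\section{The proofs of Theorem~\ref{thm:stack} and Theorem~\ref{thm:second}}
In both models, the trace is the sum of the squared Frobenius norms of the
observations, so its law is the same for all stackings. Two almost surely ordered
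variables with the same law are almost surely equal. To prove (\ref{order}), it is
therefore enough to prove it with $\prec_S$ in place of $\prec$.

Conversely, $x\prec y$ implies that $x$ has at least as many nonzero entries as $y$.
The compound matrices almost surely have full rank, so in both models (\ref{order})
implies that $(L_1,L_2)$ is at least as square as $(L_1',L_2')$.

The first statement of Theorem~\ref{thm:stack} now follows from (\ref{signal}) and
(\ref{withsignal}). So does the second, since $\sqrt L\,\bar{\bf Y}$ is
$\sqrt L\,{\bf D}$ plus a standard Gaussian $n\times N$ matrix.

We turn to Theorem~\ref{thm:second}. Let $\sigma_1\ge\cdots\ge\sigma_n$ be the
eigenvalues of ${\bf I}_n+{\bf D}{\bf D}^H$, and put $\sigma_{n+1}=0$. After a fixed
unitary change of rows, ${\bf Y}_{L_1,L_2}$ has independent centered Gaussian entries,
with variance $\sigma_j$ in the $j$th group of $L_1$ rows. It thus has the law of
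${\bf Z}_n$, where ${\bf Z}_0$ is empty and
\[
  {\bf Z}_j=\begin{pmatrix}{\bf Z}_{j-1}\\ {\bf 0}\end{pmatrix}
            +\sqrt{\sigma_j-\sigma_{j+1}}\;{\bf G}_j ,
\]
with independent standard Gaussian matrices ${\bf G}_j$ of size $(jL_1)\times(NL_2)$.
Define ${\bf Z}_j'$ in the same way for the other stacking.

Assume (\ref{twoconditions}). Being affine in $j$, the inequality holds for all
$q\le j\le n$. We show by induction that
$\lambda({\bf Z}_j)\prec_S^{\st}\lambda({\bf Z}_j')$. For $j<q$ both spectra vanish,
and a step with $\sigma_j=\sigma_{j+1}$ changes neither. In any other step,
${\bf G}_j$ and ${\bf G}_j'$ have the same area $jNL$ and ordered perimeters. Let $F$
be bounded, measurable and increasing for $\prec_S$. By unitary invariance,
\[
  \E[F(\lambda({\bf Z}_j))\,|\,{\bf Z}_{j-1}]=H(\lambda({\bf Z}_{j-1}))
\]
for some function $H$, and likewise with $H'$ for the other stacking. By
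(\ref{withsignal}) and scaling, $H(x)\le H'(y)$ whenever $x\prec_Sy$. Integrating this
over the coupling from step $j-1$ completes the induction.

Conversely, assume (\ref{order}). The condition for $j=n$ was obtained above, so let
$q<n$. Let $A$ be the squared operator norm of the first $qL_1$ rows of ${\bf Z}_n$,
and $V$ the squared Frobenius norm of the other rows. These are independent, and
$A\le\lambda_1({\bf Z}_n)\le A+V$. Put $\alpha=\beta/(2\sigma_1)$ and
$\nu=\beta(qL_1+NL_2-1)/2-1$. By (\ref{large}),
$P(A>s)\asymp(1+s)^\nu e^{-\alpha s}$ for $s\ge0$. Hence, for all $s,v\ge0$,
\[
  P(A>s-v)\le C(1+s)^\nu e^{-\alpha s}\,(1+v)^{|\nu|}e^{\alpha v}.
\]
Since $\sigma_{q+1}<\sigma_1$, the variable $(1+V)^{|\nu|}e^{\alpha V}$ is integrable.
It follows that $P(\lambda_1({\bf Z}_n)>s)\asymp(1+s)^\nu e^{-\alpha s}$. Comparing
with the other stacking gives $\nu\le\nu'$, which is the condition for $j=q$.

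\section{The proof of Theorem~\ref{thm:kernel}}
Let the compound matrices have sides $a\le b$ and $a'\le b'$, and spectra $x$ and
$y$. If $a'=1$, the map $x\mapsto(T_0(x),0,\ldots)$ is a kernel as required. Suppose
that $a'\ge2$ and that a kernel $K$ exists.

Let ${\bf D}$ have rank at most one, so that the compound signal is
$\sqrt\theta\,{\bf u}{\bf v}^H$ with unit vectors ${\bf u},{\bf v}$ and any
$\theta\ge0$. The likelihood ratio of the compound matrix ${\bf Z}$ with respect to
$\theta=0$ is $\exp(-\theta+2\sqrt\theta\,\mathrm{Re}\,{\bf u}^H{\bf Z}{\bf v})$. That
of its spectrum is the average of this over independent uniform ${\bf u},{\bf v}$.
The moments of the Dirichlet distribution give
\[
  \E_{{\bf u},{\bf v}}|{\bf u}^H{\bf Z}{\bf v}|^{2k}
  =\frac{k!}{(b)_k}\,\E_{\bf u}\Big(\sum_ix_i|u_i|^2\Big)^k
  =\frac{(k!)^2\,h_k(x)}{(a)_k(b)_k},
\]
where $(a)_k=a(a+1)\cdots(a+k-1)$, and $h_k$ is the complete homogeneous symmetric
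polynomial. We obtain the classical series~\cite{james}
\[
  \ell_\theta(x)=e^{-\theta}\sum_{k\ge0}\frac{\theta^kh_k(x)}{(a)_k(b)_k}
\]
for the likelihood ratio of $x$, and similarly $\ell_\theta'(y)$.

Draw $x$ with $\theta=0$, and then $y$ from $K(x,\cdot)$. The assumption on $K$ gives
$\E[\ell_\theta(x)\,|\,y]=\ell_\theta'(y)$, almost surely for all rational
$\theta\ge0$. The series have nonnegative terms, so we may compare coefficients:
\[
  \E[h_k(x)\,|\,y]=\kappa_kh_k(y),\qquad \kappa_k=\frac{(a)_k(b)_k}{(a')_k(b')_k}.
\]
Here $\kappa_1=1$, and the traces $h_1(x)$ and $h_1(y)$ have the same finite second
moment. Hence $h_1(x)=h_1(y)$ almost surely. The elementary symmetric polynomials
$e_2=h_1^2-h_2$ and $e_3=h_1^3-2h_1h_2+h_3$ are nonnegative at $x$. Conditioning them
on $y$, we find that almost every $y$ satisfies
\[
  h_1^2-\kappa_2h_2\ge0,\qquad h_1^3-2\kappa_2h_1h_2+\kappa_3h_3\ge0 .
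\]
The point $(1,0,\ldots)$ is in the support of $y$, so by continuity
\begin{equation} \label{needed}
  1-\kappa_2\ge0,\qquad 1-2\kappa_2+\kappa_3\ge0 .
\end{equation}
Put $t=ab=a'b'$, $s=a+b$, $s'=a'+b'$ and $\delta=s'-s\ne0$. Using
$(a+j)(b+j)=t+js+j^2$, we compute
\[
  1-\kappa_2=\frac{\delta}{t+s'+1},\qquad
  1-2\kappa_2+\kappa_3=\frac{\delta\,(2+2\delta-t)}{(t+s'+1)(t+2s'+4)} .
\]
The first inequality in (\ref{needed}) forces $\delta>0$, so that $a>a'\ge2$ and
$s\ge6$. But $(a'-2)(b'-2)\ge0$ gives $t\ge2s'-4$, and hence
$2+2\delta-t\le6-2s<0$. This contradicts the second inequality in (\ref{needed}).

\begin{thebibliography}{99}
\bibitem{telatar} E.~Telatar, ``Capacity of multi-antenna Gaussian channels,''
\emph{Eur. Trans. Telecomm.}, vol.~10, pp.~585--596, 1999.

\bibitem{johansson} K.~Johansson, ``Shape fluctuations and random matrices,''
\emph{Comm. Math. Phys.}, vol.~209, pp.~437--476, 2000.

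\bibitem{ryan} {\O}.~Ryan, ``On the optimal stacking of noisy observations,''
arXiv preprint, April 2010.

\bibitem{basu} R.~Basu and S.~Ganguly, ``Connecting eigenvalue rigidity with polymer
geometry: Diffusive transversal fluctuations under large deviation,''
arXiv:1902.09510.

\bibitem{tripathi} R.~Tripathi, ``Determinantal processes and stochastic
domination,'' arXiv:2009.09141.

\bibitem{sniady} P.~\'Sniady, ``Random regularization of Brown spectral measure,''
\emph{J. Funct. Anal.}, vol.~193, pp.~291--313, 2002.

\bibitem{matsuda} T.~Matsuda, ``Stochastic monotonicity of noncentral Wishart
eigenvalues,'' arXiv:2612.44485.

\bibitem{eaton} M.~L. Eaton and M.~D. Perlman, ``A monotonicity property of the power
functions of some invariant tests for MANOVA,'' \emph{Ann. Statist.}, vol.~2,
pp.~1022--1028, 1974.

\bibitem{bufetov} A.~Bufetov and V.~Gorin, ``Stochastic monotonicity in Young graph
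and Thoma theorem,'' arXiv:1411.3307.

\bibitem{szwagier} T.~Szwagier, X.~Mai, and J.~H. de~Morais Goulart, ``A random matrix
analysis of symmetric tensor unfolding,'' arXiv:2611.05137.

\bibitem{marshall} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

\bibitem{kamae} T.~Kamae, U.~Krengel, and G.~L. O'Brien, ``Stochastic inequalities on
partially ordered spaces,'' \emph{Ann. Probab.}, vol.~5, pp.~899--912, 1977.

\bibitem{blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,''
\emph{Ann. Math. Statist.}, vol.~24, pp.~265--272, 1953.

\bibitem{bru89} M.-F. Bru, ``Diffusions of perturbed principal component analysis,''
\emph{J. Multivariate Anal.}, vol.~29, pp.~127--136, 1989.

\bibitem{bru91} M.-F. Bru, ``Wishart processes,'' \emph{J. Theoret. Probab.}, vol.~4,
pp.~725--751, 1991.

\bibitem{konig} W.~K\"onig and N.~O'Connell, ``Eigenvalues of the Laguerre process as
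non-colliding squared Bessel processes,'' \emph{Electron. Commun. Probab.}, vol.~6,
pp.~107--114, 2001.

\bibitem{graczyk} P.~Graczyk and J.~Ma{\l}ecki, ``Multidimensional Yamada--Watanabe
theorem and its applications to particle systems,'' \emph{J. Math. Phys.}, vol.~54,
021503, 2013.

\bibitem{dawson} D.~A. Dawson and Z.~Li, ``Stochastic equations, flows and
measure-valued processes,'' \emph{Ann. Probab.}, vol.~40, pp.~813--857, 2012.

\bibitem{geiss} C.~Gei{\ss} and R.~Manthey, ``Comparison theorems for stochastic
differential equations in finite and infinite dimensions,'' \emph{Stochastic Process.
Appl.}, vol.~53, pp.~23--35, 1994.

\bibitem{zheng} L.~Zheng and D.~N.~C. Tse, ``Diversity and multiplexing: A fundamental
tradeoff in multiple-antenna channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49,
pp.~1073--1096, 2003.

\bibitem{nielsen} M.~A. Nielsen, ``Conditions for a class of entanglement
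transformations,'' \emph{Phys. Rev. Lett.}, vol.~83, pp.~436--439, 1999.

\bibitem{yamada} T.~Yamada and S.~Watanabe, ``On the uniqueness of solutions of
stochastic differential equations,'' \emph{J. Math. Kyoto Univ.}, vol.~11,
pp.~155--167, 1971.

\bibitem{revuz} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion},
3rd~ed. Springer, 1999.

\bibitem{james} A.~T. James, ``Distributions of matrix variates and latent roots derived
from normal samples,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~475--501, 1964.
\end{thebibliography}
\end{document}
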